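# Optimal Strong Order for Reflected Langevin Diffusions with Polyak Feasibility Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the time discretization of a Brownian motion with Lipschitz drift that is reflected at the boundary of a convex body. Since the 1990s, the projected Euler scheme with step $h$ has been known to have strong error $\tilde O(h^{1/2})$ in polyhedra, but only $\tilde O(h^{1/4})$ in general convex bodies. We close this gap. In every convex body the error is $\tilde O(h^{1/2})$, and this exponent is optimal. The projection is a special case of a *Polyak feasibility step*, a tool from constrained online learning. The same rate holds when the projection is replaced by one subgradient step on the gauge of the body. As a consequence, the Wasserstein error of projected stochastic gradient Langevin dynamics after $n$ iterations, for a non-convex potential on a general convex body, improves from $\tilde O(n^{-1/4})$ to $\tilde O(n^{-1/2})$.

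## 1 Introduction

We consider the problem of simulating the reflected Langevin diffusion

$$
dX_t=b(X_t)\,dt+dW_t-n_t\,dL_t \tag{1}
$$

in a convex body $\mathcal X\subseteq\mathbb R^d$. Here $W$ is a Brownian motion, and the last term pushes $X$ along an inward normal whenever it touches the boundary. A scheme with step $h$ uses the increments of $W$ to compute points $y_0,y_1,\dots$. Its *strong error* is

$$
\mathrm{Err}_h:=\max_{k\le T/h}\|X_{kh}-y_k\|.
$$

The standard scheme takes an Euler step and then projects onto $\mathcal X$. Bounds on its strong error underlie the analysis of projected Langevin algorithms for sampling and non-convex learning (Bubeck et al., 2018; Lamperski, 2021; Lehec, 2023).

The known bounds depend on the shape of $\mathcal X$. Słomiński (1994; 2001) and Pettersson (1995) established order $1/2$ for polyhedra and order $1/4$ for general convex sets. The same split appears in sampling, where Lamperski (2021) obtained the rate $\tilde O(n^{-1/4})$ for convex bodies and Zheng and Lamperski (2022) obtained $\tilde O(n^{-1/2})$ for polyhedra. The polyhedral constants depend on the arrangement of the faces, so those bounds do not pass to a limit. To our knowledge, the true order for general convex bodies has remained open, even for reflected Brownian motion ($b=0$).

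**Table 1.** Strong error bounds for (1) as $h\to0$, in a fixed domain. Our results are in bold. Section 1.1 describes the respects in which the earlier results are more general.

| Reference | Domain | Boundary step | Strong error |
|---|---|---|---|
| Pettersson (1995); Słomiński (2001) | Polyhedron | Projection | $\tilde O(h^{1/2})$ |
| Pettersson (1995); Słomiński (2001) | Any convex body | Projection | $\tilde O(h^{1/4})$ |
| Bubeck et al. (2018); Lamperski (2021); Lehec (2023) | Any convex body | Projection | $\tilde O(h^{1/4})$ |
| **Corollary 1** | **Any convex body** | **Projection** | $\tilde O(h^{1/2})$ |
| **Corollary 2** | **Any convex body** | **One subgradient step** | $\tilde O(h^{1/2})$ |

We show that the order is $1/2$. Our projection-free scheme adapts the work of Hutchinson and Alizadeh (2025) on online convex optimization. They follow each gradient step with a single Polyak step on a constraint function. This step is a projection onto a halfspace that contains the feasible set. It also shrinks the distance to that set by a constant factor. Consequently, a buffer zone whose width is proportional to one step absorbs all infeasibility.

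We replace their gradient steps with Brownian increments, which have size about $\delta=\sqrt{h\log(1/h)}$. To obtain the order $1/2$, we build a buffer of this size into the measure of error. The classical analysis charges $\delta$ to the squared error for each unit of reflection, which gives error $\sqrt\delta$. We instead discount any difference in depth between the two paths, up to the width of the buffer. A halfspace step against a flat boundary then costs nothing, and we pay only when the halfspace turns. Finally, we show that the total turning along a Brownian path is polylogarithmic in every convex body.

Our results have two limits. They concern the additive isotropic noise in (1), and not a general diffusion matrix. Their constants also depend on the dimension in a way that we do not track.

### 1.1 Related Work

Three lines of work are relevant: reflected diffusions, constrained sampling, and feasibility steps.

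#### 1.1.1 Reflected Diffusions

Tanaka (1979) proved that (1) is well posed in convex domains, and his comparison inequality is the source of the order $1/4$. The order $1/2$ for polyhedra rests on the Lipschitz continuity of the reflection map (Dupuis and Ishii, 1991). The bounds of Słomiński and Pettersson allow general Lipschitz diffusion matrices. The same two exponents appear for penalization methods (Słomiński, 2013). For smooth boundaries, Gobet (2001) and Bossy et al. (2004) use local halfspace approximations and mirror reflections to obtain good *weak* rates.

Our corrected distance is related to two older devices. One is the norm with flat faces of Dupuis and Ishii (1991). The other is the use of distances to the boundary in test functions for Neumann problems (Barles, 1993). The first needs finitely many faces and the second needs a smooth boundary.

#### 1.1.2 Constrained Sampling

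Bubeck et al. (2018) and Lehec (2023) analyze projected Langevin Monte Carlo for convex potentials, with polynomial dependence on the dimension. Salim and Richtárik (2020) obtain faster rates by a variational argument, under strong convexity and a regularity condition on the target. Lamperski (2021) and Zheng and Lamperski (2022) allow non-convex potentials and stochastic gradients, and are the closest comparisons for Corollary 3. The latter also allows dependent data and unbounded polyhedra, which we do not consider. Random walks such as hit-and-run (Lovász and Vempala, 2007) use exact values of the potential and do not approximate the paths of (1).

#### 1.1.3 Feasibility Steps

The step-size is due to Polyak (1969). Fukushima (1986) and Nedić (2011) used such steps in place of projections in offline problems. Hutchinson and Alizadeh (2025) showed that one step per round, combined with constraint tightening, keeps every iterate feasible under adversarial perturbations. Zhang (2026) refined their regret bound. Lemma 1, recursion (3) and the tightening in Corollary 2 are adapted from Hutchinson and Alizadeh. The new arguments are in Sections 3.4 and 3.5.

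### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,s)$ for a closed ball, and $\mathbb B=\mathbb B(0,1)$. The projection onto $\mathcal X$ is $\Pi$, and $[a]_+=\max(a,0)$. A *normal* at $\bar x\in\partial\mathcal X$ is a unit vector $\nu$ with $\langle\nu,x-\bar x\rangle\le0$ for all $x\in\mathcal X$. The 1-Wasserstein distance is $\mathcal W_1$. For $h\in(0,1/e]$, we set

$$
\ell=\log(1/h),\qquad \delta=\sqrt{h\ell},\qquad N=\lfloor T/h\rfloor .
$$

The positive constants $C,c$ may change from line to line. They depend only on $d$, $T$, an exponent $p\ge1$, and the parameters $r,R,G,\kappa$ below. The notation $\tilde O$ hides such constants and logarithmic factors.

### 1.3 Overview

Section 2 states the assumptions. Section 3.1 describes the scheme and Section 3.2 states its guarantees. The main proof consists of a feasibility analysis (Section 3.3), an error analysis (Section 3.4) and a boundary analysis (Section 3.5). The remaining proofs are in Appendix A.

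## 2 Problem Setup

We first specify the diffusion, and then the information available to the scheme.

**Reflected diffusion.** Let $W$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$, and fix $X_0\in\mathcal X$. In (1), the process $X$ is continuous and stays in $\mathcal X$. The process $L$ is continuous and nondecreasing, and it increases only when $X_t\in\partial\mathcal X$. At those times $n_t$ is a normal at $X_t$. Under the next two assumptions, (1) has a unique strong solution (Tanaka, 1979).

**Assumption 1.** We have $d\ge2$, and $\mathcal X$ is closed and convex with $r\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$ for some $r,R>0$.

**Assumption 2.** The drift $b:\mathbb R^d\to\mathbb R^d$ is $G$-Lipschitz and bounded in norm by $G$, where $G\ge1$.

**Drift estimates.** At step $k$, the scheme sees $b(y_k)+\zeta_k$, where $\zeta_k$ is $\mathcal F_{(k+1)h}$-measurable.

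**Assumption 3.** For all $k$ and all $\theta\in\mathbb R^d$,

$$
\log\mathbb E\big[e^{\langle\theta,\zeta_k\rangle}\mid\mathcal F_{kh}\big]\le G\delta\|\theta\|+G^2\ell\|\theta\|^2 .
$$

This covers exact drifts and unbiased sub-Gaussian stochastic gradients. The extra slack is used in Corollary 2.

**Functional constraints.** We write $\mathcal X=\{x:g(x)\le0\}$ for a convex function $g:\mathbb R^d\to\mathbb R$. We require each linearization of $g$ to touch the body at a nearby point.

**Assumption 4.** There is $\kappa\ge1$ such that, for every $y\notin\mathcal X$ and $v\in\partial g(y)$, some $\bar y\in\mathcal X$ satisfies

$$
g(y)+\langle v,\bar y-y\rangle=0,\qquad \|\bar y-y\|\le\kappa\, g(y)/\|v\| .
$$

**Remark 1.** Every convex body has two natural constraint functions of this kind.

- The distance $g=\operatorname{dist}(\cdot,\mathcal X)$ satisfies Assumption 4 with $\bar y=\Pi(y)$ and $\kappa=1$.
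- Let $\gamma(x)=\inf\{\lambda>0:x\in\lambda\mathcal X\}$ be the gauge. Then $g=\gamma-1$ satisfies Assumption 4 with $\bar y=y/\gamma(y)$ and $\kappa=R/r$. Indeed, $\langle v,y\rangle=\gamma(y)$, $\|v\|\le1/r$ and $\|y-\bar y\|\le R\,g(y)$.

For the spectral norm ball, for example, the second choice needs only a top singular pair.

## 3 Algorithm

Algorithm 1 is the Euler scheme with one constraint query per step.

> **Algorithm 1: Euler Scheme with Polyak Feasibility Steps**
>
> **Input:** initial point $y_0$, step $h$, tightening $\rho\ge0$.
>
> For $k=0,1,2,\dots$:
>
> 1. Euler step: $\hat y_k=y_k+\xi_k$, where $\xi_k=h\,(b(y_k)+\zeta_k)+W_{(k+1)h}-W_{kh}$.
> 2. Query $g(\hat y_k)$ and $v_k\in\partial g(\hat y_k)$.
> 3. Polyak feasibility step: $\displaystyle y_{k+1}=\hat y_k-\frac{[g(\hat y_k)+\rho]_+}{\|v_k\|^2}\,v_k$.

The subgradient $v_k$ is any $\mathcal F_{(k+1)h}$-measurable choice. If the numerator in line 3 vanishes, we set $y_{k+1}=\hat y_k$.

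### 3.1 Description

**Halfspace steps.** Line 3 projects $\hat y_k$ onto the halfspace on which the linearization of $g+\rho$ is nonpositive. For $g=\operatorname{dist}(\cdot,\mathcal X)$ and $\rho=0$, it gives $y_{k+1}=\Pi(\hat y_k)$. The classical scheme is therefore a special case. Unlike Hutchinson and Alizadeh (2025), we linearize at the intermediate point $\hat y_k$.

**Buffer zone.** One feasibility step need not return to $\mathcal X$, but it keeps the iterates within $O(\delta)$ of it. If feasible iterates are required, a tightening $\rho$ of order $\delta$ provides them. Otherwise we take $\rho=0$, and the buffer appears only in the analysis.

**Turning of the halfspaces.** The intuition for the rate is as follows. In unit time, a reflected Brownian motion makes about $1/s$ excursions of size $s$ away from the boundary. Over a distance $s$, the normal of a convex body turns by $O(s)$ on average, even if the body has edges. Each dyadic scale should thus contribute a bounded amount of turning, and there are $O(\ell)$ scales. Lemmas 5 and 6 give the precise statements.

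### 3.2 Guarantees

We first give a bound for any constraint function satisfying Assumption 4, and then three consequences.

**Theorem 1.** *Let Assumptions 1–4 hold, and fix $T>0$ and $p\ge1$. Run Algorithm 1 with $\rho=0$ and $\|y_0-X_0\|\le G\delta$. Then, with probability at least $1-Ch^p$,*

$$
\mathrm{Err}_h\le C\sqrt h\,\log^{9/2}(1/h). \tag{2}
$$

*Moreover, $\big(\mathbb E\,\mathrm{Err}_h^p\big)^{1/p}\le C\sqrt h\,\log^{9/2}(1/h)$.*

Taking $g$ to be the distance gives the order of the classical scheme.

**Corollary 1.** *Let Assumptions 1 and 2 hold. The scheme $y_{k+1}=\Pi\big(y_k+hb(y_k)+W_{(k+1)h}-W_{kh}\big)$ with $y_0=X_0$ satisfies, for every $p\ge1$,*

$$
\big(\mathbb E\,\mathrm{Err}_h^p\big)^{1/p}\le C\sqrt h\,\log^{9/2}(1/h).
$$

**Remark 2.** The exponent $1/2$ cannot be improved. Take $\mathcal X=[-1,1]^d$, $b=0$ and $X_0=(1,0,\dots,0)$. With probability tending to one, the first coordinate of $X_h$ is $1+W^{1}_h-\max_{t\le h}W^{1}_t$. Given the increments of $W$ on the grid, this maximum still fluctuates on the scale $\sqrt h$. No scheme based on those increments can therefore have a higher order. Asmussen et al. (1995) give the exact one-dimensional asymptotics.

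With the gauge and a tightened constraint, we need no projection, and every query is feasible.

**Corollary 2.** *Let Assumptions 1–3 hold, and take $g=\gamma-1$. There is a constant $C_1$ with the following property. If $\rho=C_1\delta\le1/2$ and $y_0=(1-\rho)X_0$, then with probability at least $1-Ch^p$, the bound (2) holds and*

$$
\hat y_k\in\mathcal X,\quad y_{k+1}\in\mathcal X\qquad\text{for all }k<N .
$$

The last guarantee is uniform in time. Let $\pi$ be the invariant law of (1). If $b=-\nabla f$ on $\mathcal X$, then $\pi$ has density proportional to $e^{-2f}$ on $\mathcal X$. The potential $f$ need not be convex.

**Corollary 3.** *Let Assumptions 1–4 hold, with $\rho=0$ and $y_0\in\mathcal X$. For all $n$,*

$$
\mathcal W_1(\operatorname{law}(y_n),\pi)\le Ce^{-cnh}+C\sqrt h\,\log^{9/2}(1/h),
$$

*where $C,c$ depend only on $d,r,R,G,\kappa$. For large $n$, the choice $h=\log n/(cn)$ gives the bound $Cn^{-1/2}\log^5 n$.*

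In Sections 3.3–3.5 we take $\rho=0$. We may assume that $h$ is below a small constant, because otherwise the probability statement in Theorem 1 is vacuous for large $C$.

### 3.3 Feasibility Analysis

Write line 3 as $y_{k+1}=\hat y_k-a_k\nu_k$. If $\hat y_k\in\mathcal X$, then $a_k=0$. Otherwise $a_k=g(\hat y_k)/\|v_k\|$ and $\nu_k=v_k/\|v_k\|$, and we let $\bar y_k$ be the point given by Assumption 4.

**Lemma 1 (Polyak Step).** *Suppose that $\hat y_k\notin\mathcal X$. Then $\nu_k$ is a normal at $\bar y_k$, and $\langle\nu_k,y_{k+1}-\bar y_k\rangle=0$. Furthermore, with $\beta=\sqrt{1-\kappa^{-2}}$,*

$$
a_k\le\operatorname{dist}(\hat y_k,\mathcal X),\qquad \operatorname{dist}(y_{k+1},\mathcal X)\le\beta\operatorname{dist}(\hat y_k,\mathcal X).
$$

*Proof.* The halfspace $\{x:g(\hat y_k)+\langle v_k,x-\hat y_k\rangle\le0\}$ contains $\mathcal X$ and has $\bar y_k$ on its boundary. The point $y_{k+1}$ is the projection of $\hat y_k$ onto this halfspace, and $a_k$ is the distance moved. This proves every claim but the last. The projection inequality gives

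$$
\|y_{k+1}-\Pi(\hat y_k)\|^2\le\operatorname{dist}^2(\hat y_k,\mathcal X)-a_k^2,
$$

and Assumption 4 gives $a_k\ge\operatorname{dist}(\hat y_k,\mathcal X)/\kappa$. ∎

It follows that, for every $k$,

$$
\operatorname{dist}(y_{k+1},\mathcal X)\le\beta\big(\operatorname{dist}(y_k,\mathcal X)+\|\xi_k\|\big). \tag{3}
$$

We split each step of the diffusion in the same way as a step of the scheme. Let

$$
x_k=X_{kh},\qquad \hat x_k=x_k+\int_{kh}^{(k+1)h}b(X_t)\,dt+W_{(k+1)h}-W_{kh}.
$$

Then $x_{k+1}=\hat x_k-\int_{kh}^{(k+1)h}n_t\,dL_t$. The next lemma combines (3) with standard tail bounds. Its proof is in Appendix A.1.

**Lemma 2.** *There is a constant $C_0\ge1$ such that, with $\Delta=C_0\delta$, the following hold with probability at least $1-Ch^p$, for all $k<N$ and $0\le i<j\le N$.*

1. *$\|X_t-x_i\|\le\Delta\sqrt{j-i}$ for $t\in[ih,jh]$.*
2. *$\|\hat x_k-x_k\|\le\Delta$ and $L_{(k+1)h}-L_{kh}\le\Delta$.*
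3. *$\operatorname{dist}(\hat y_k,\mathcal X)\le\Delta$ and $a_k\le\Delta$. If $a_k>0$, then $\|\bar y_k-\hat y_k\|\le\Delta$.*
4. *$h\big\|\sum_{k=i}^{j-1}\zeta_k\big\|\le C\delta^2\sqrt{j-i}$.*

*In addition, let $\theta_k$ be $\mathcal F_{kh}$-measurable vectors with $\|\theta_k\|\le1$. With probability at least $1-Ch^p$,*

$$
h\Big|\sum_{k<m}\langle\theta_k,\zeta_k\rangle\Big|\le C\delta\ell\qquad\text{for all }m\le N. \tag{4}
$$

### 3.4 Error Analysis

Let $\phi$ be the signed distance to $\partial\mathcal X$, negative inside $\mathcal X$. It is convex and 1-Lipschitz. If $\nu$ is a normal at $\bar x$, then

$$
\phi(y)\ge\langle\nu,y-\bar x\rangle\qquad\text{for all }y\in\mathbb R^d. \tag{5}
$$

For any given $y$, equality holds for a nearest boundary point $\bar x$ and a suitable normal there. That normal is therefore a subgradient of $\phi$ at $y$.

We measure the turning of the boundary by

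$$
\omega(x,s)=\operatorname{diam}\{\text{normals at points of }\partial\mathcal X\cap\mathbb B(x,s)\}\le2,
$$

with $\omega=0$ if this set is empty. It controls the error of a first-order approximation of $\phi$.

**Lemma 3.** *Let $|\phi(x)|\le s$, and let $\nu$ be a normal at a point of $\mathbb B(x,3s)$. For all $x',x''\in\mathbb B(x,s)$,*

$$
|\phi(x'')-\phi(x')-\langle\nu,x''-x'\rangle|\le\omega(x,3s)\,\|x''-x'\|. \tag{6}
$$

*Consequently, if $\|x'-x\|+\|z\|\le s$, then*

$$
\big|\phi(x')-\phi(x'-z)-\phi(x)+\phi(x-z)\big|\le2\,\omega(x,3s)\min(\|x'-x\|,\|z\|). \tag{7}
$$

*Proof.* The nearest boundary points of $x'$ and $x''$ lie in $\mathbb B(x,3s)$. The corresponding normals $\nu',\nu''$ are subgradients, so

$$
\langle\nu',x''-x'\rangle\le\phi(x'')-\phi(x')\le\langle\nu'',x''-x'\rangle .
$$

Both normals are within $\omega(x,3s)$ of $\nu$, which gives (6). For (7), apply (6) to the two shorter opposite sides of the parallelogram with vertices $x,x',x'-z,x-z$. The linear terms cancel. ∎

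We now build the buffer zone into the distance. Let $M=4\Delta$, and define

$$
\psi(u)=\begin{cases}u^2,&|u|\le M,\\ 2M|u|-M^2,&|u|>M,\end{cases}
\qquad
V(x,y)=\|x-y\|^2-\psi\big(\phi(x)-\phi(y)\big).
$$

The function $V$ is symmetric. The function $\psi$ is nonnegative and $2M$-Lipschitz, and $\psi'(u)\le2u$ for all $u\ge-M$. The key property of $V$ is that a push along nearby normals costs only as much as those normals vary.

**Lemma 4 (One Push).** *Let $\phi(y)\le\Delta$ and $0\le a\le\Delta$. For $\tau\in[0,a]$, let $\nu_\tau$ be a measurable choice of normals at points $\bar x_\tau\in\mathbb B(x,2\Delta)$. Then*

$$
V\Big(x-\int_0^a\nu_\tau\,d\tau,\;y\Big)\le V(x,y)+14\Delta^2\,\omega(x,6\Delta).
$$

*Proof.* Write $x(\tau)=x-\int_0^\tau\nu_{\tau'}\,d\tau'$, $u(\tau)=\phi(x(\tau))-\phi(y)$ and $\omega=\omega(x,6\Delta)$. Since $\|x(\tau)-\bar x_\tau\|\le3\Delta$, we have $u(\tau)\ge-4\Delta=-M$. By (5), and by (6) with $s=2\Delta$,

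$$
\langle\nu_\tau,x(\tau)-y\rangle=\langle\nu_\tau,x(\tau)-\bar x_\tau\rangle-\langle\nu_\tau,y-\bar x_\tau\rangle\ge u(\tau)-3\Delta\omega .
$$

The function $u$ is Lipschitz, and (6) with $\nu=\nu_\tau$ gives $|u'(\tau)+1|\le\omega$ for almost every $\tau$. Hence, almost everywhere,

$$
\begin{aligned}
\frac{d}{d\tau}V(x(\tau),y)&=-2\langle\nu_\tau,x(\tau)-y\rangle-\psi'(u)\,u'\\
&\le-2u+\psi'(u)+(6\Delta+2M)\,\omega\le14\Delta\,\omega .
\end{aligned}
$$

Integrating over $[0,a]$ finishes the proof. ∎

The accumulated turning will be controlled by the following lemma, which we prove in Section 3.5. It involves only the diffusion, so we need no estimate on the law of the scheme.

**Lemma 5 (Total Turning).** *Fix $K\ge1$ and $\varepsilon\ge\delta$. For $x\in\mathcal X$, define*

$$
w_s(x)=\frac{\mathbf 1\{\phi(x)\ge-Ks\}}{s^2}\Big(\min(s,\varepsilon)\,\omega\big(x,K\max(s,\varepsilon)\big)+\varepsilon s\Big),
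\qquad
w=\sum_{i=0}^{\lceil\log_2N\rceil}w_{2^i\delta}.
$$

*With probability at least $1-Ch^p$, we have $\int_0^Tw(X_t)\,dt\le C\varepsilon\ell^3$. Here $C$ may depend on $K$, but not on $\varepsilon$.*

We can now prove (2). Let $z_k=x_k-y_k$ and $\hat z_k=\hat x_k-\hat y_k$. Then $\hat z_k=z_k+\eta_k$, where

$$
\eta_k=\int_{kh}^{(k+1)h}\big(b(X_t)-b(y_k)\big)\,dt-h\zeta_k .
$$

Fix a deterministic $\varepsilon\ge G\delta$, to be chosen at the end. No constant below depends on $\varepsilon$. We work on the events of Lemmas 2 and 5, taking $\theta_k=\varepsilon^{-1}z_k\mathbf 1\{\|z_k\|\le\varepsilon\}$ in (4). The constant $K$ is fixed below.

Let $m\le N$ be such that $\|z_k\|\le\varepsilon$ for all $k<m$. For these $k$, Lemma 2 gives $\|\eta_k\|\le C\delta^2$ and $\|\hat z_k\|,\|z_{k+1}\|\le C\varepsilon$. We divide the squared error into (I) the effect of the Euler steps and (II) the effect of the boundary:

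$$
\|z_m\|^2=\|z_0\|^2+\underbrace{\sum_{k<m}\big(\|\hat z_k\|^2-\|z_k\|^2\big)}_{\text{Term I}}+\underbrace{\sum_{k<m}\big(\|z_{k+1}\|^2-\|\hat z_k\|^2\big)}_{\text{Term II}} .
$$

**Term I.** Each summand equals $2\langle z_k,\eta_k\rangle+\|\eta_k\|^2$. The integral in $\eta_k$ has norm at most $Gh(\|z_k\|+\Delta)$. The terms $-2h\langle z_k,\zeta_k\rangle$ sum to at most $C\delta\varepsilon\ell$ by (4). Also $\sum_{k<m}\|\eta_k\|^2\le CN\delta^4\le C\delta^2\ell$. Therefore,

$$
\text{Term I}\le Ch\sum_{k<m}\|z_k\|^2+C\delta\varepsilon\ell. \tag{8}
$$

**Term II.** Call step $k$ *active* if $\phi(x_{k+1})\ge-M$, that is, if the diffusion ends the step in the buffer zone.

Suppose first that $k$ is inactive. During the step, $X$ stays within $2\Delta$ of $x_{k+1}$, so it does not touch the boundary. Thus $z_{k+1}=\hat z_k+a_k\nu_k$. If $a_k>0$, then Lemma 1 and (5) give

$$
\langle\nu_k,z_{k+1}\rangle=\langle\nu_k,x_{k+1}-\bar y_k\rangle\le\phi(x_{k+1})<-M .
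$$

Expanding $\|\hat z_k\|^2=\|z_{k+1}-a_k\nu_k\|^2$, we obtain

$$
\|z_{k+1}\|^2-\|\hat z_k\|^2\le-2Ma_k. \tag{9}
$$

Suppose next that $k$ is active. Let

$$
u_k^-=\phi(\hat x_k)-\phi(\hat y_k),\qquad u_k^+=\phi(x_{k+1})-\phi(y_{k+1}).
$$

We apply Lemma 4 twice, skipping any push of length zero. We first move $\hat x_k$ to $x_{k+1}$, parametrized by $L$, with $\hat y_k$ held fixed. We then move $\hat y_k$ to $y_{k+1}$ along $-\nu_k$, with $x_{k+1}$ held fixed. Lemmas 1 and 2 verify the hypotheses in both cases. The balls $\mathbb B(\hat x_k,6\Delta)$ and $\mathbb B(\hat y_k,6\Delta)$ lie in $\mathbb B(x_{k+1},C\varepsilon)$. Therefore,

$$
\|z_{k+1}\|^2-\|\hat z_k\|^2\le\psi(u_k^+)-\psi(u_k^-)+C\delta^2\,\omega(x_{k+1},C\varepsilon). \tag{10}
$$

The $\psi$ terms nearly telescope. Let $i<j<m$ be consecutive active steps, and define

$$
s_i=\delta\sqrt{j-i},\qquad
J_i=\min(s_i,\varepsilon)\,\omega\big(x_{i+1},C_2\max(s_i,\varepsilon)\big)+\varepsilon s_i,
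$$

where $C_2$ is a sufficiently large constant. We compare

$$
u_i^+=\phi(x_{i+1})-\phi(x_{i+1}-z_{i+1})
\qquad\text{with}\qquad
u_j^-=\phi(\hat x_j)-\phi(\hat x_j-\hat z_j).
$$

We have $|\phi(x_{i+1})|\le M$, $\|\hat x_j-x_{i+1}\|\le Cs_i$ and $\|z_{i+1}\|\le C\varepsilon$. By (7), replacing $x_{i+1}$ with $\hat x_j$ in the first expression changes it by at most $CJ_i$. Next, all steps strictly between $i$ and $j$ are inactive. Hence, by part 4 of Lemma 2,

$$
\|\hat z_j-z_{i+1}\|\le\sum_{i<k<j}a_k+\Big\|\sum_{k=i+1}^{j}\eta_k\Big\|\le\sum_{i<k<j}a_k+C\varepsilon h(j-i)+C\delta s_i .
$$

Since $\phi$ is 1-Lipschitz, $\psi$ is $2M$-Lipschitz and $\delta s_i\le J_i$, it follows that

$$
\psi(u_i^+)-\psi(u_j^-)\le2M\sum_{i<k<j}a_k+C\delta\varepsilon h(j-i)+C\delta J_i. \tag{11}
$$

Now sum (9) and (10) over $k<m$, and apply (11). The sums of $a_k$ are cancelled by (9). For each active step $i$ other than the last, the $\omega$ term in (10) is at most $C\delta J_i$, because $\min(s_i,\varepsilon)\ge\delta$. The last active step $k$ leaves at most $\psi(u_k^+)+C\delta^2\le C\delta\varepsilon$. The first leaves a nonpositive term. Thus

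$$
\text{Term II}\le C\delta\varepsilon+C\delta\sum_iJ_i ,
$$

where the sum runs over all active steps below $m$ except the last.

It remains to bound this sum by a time integral. For $t\in[ih,jh]$, Lemma 2 gives $\|X_t-x_{i+1}\|\le2C_0s_i$, and hence $\phi(X_t)\ge-6C_0s_i$. Take $K=C_2+6C_0$, and let $s$ be the scale in Lemma 5 with $s_i\le s<2s_i$. Then $w_s(X_t)\ge J_i/(4s_i^2)$ throughout $[ih,jh]$. This interval has length $s_i^2/\ell$, and different intervals do not overlap. So

$$
\sum_iJ_i\le4\ell\int_0^Tw(X_t)\,dt\le C\varepsilon\ell^4,
\qquad\text{and}\qquad
\text{Term II}\le C\delta\varepsilon\ell^4. \tag{12}
$$

**Combining the terms.** By (8), (12) and $\|z_0\|\le G\delta$,

$$
\|z_m\|^2\le Ch\sum_{k<m}\|z_k\|^2+C\delta\varepsilon\ell^4 .
$$

The same inequality holds at every index below $m$. The discrete Grönwall inequality then gives $\|z_m\|^2\le C_*\delta\varepsilon\ell^4$, with $C_*\ge G$ independent of $\varepsilon$.

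Choose $\varepsilon=C_*\delta\ell^4$. We have shown that $\|z_k\|\le\varepsilon$ for all $k<m$ implies $\|z_m\|\le\varepsilon$. By induction, $\mathrm{Err}_h\le\varepsilon$, which is (2). The moment bound is deduced in Appendix A.2.

### 3.5 Boundary Analysis

This section proves Lemma 5. The geometric ingredient is that the boundary of a convex body is nearly flat on average, at every location and scale.

**Lemma 6 (Average Flatness).** *Let $y\in\mathcal X$, $s,S>0$ and $0<D\le2R$. Let $A=\{x\in\mathcal X\cap\mathbb B(y,D):\phi(x)\ge-s\}$. Then*

$$
\operatorname{vol}(A)\le CsD^{d-1},\qquad\int_A\omega(x,S)\,dx\le CsSD^{d-2}.
$$

*Proof.* We use the gauge $\gamma$, which is convex and $(1/r)$-Lipschitz. Let $\Omega(x)$ be the diameter of the set of all subgradients of $\gamma$ at points of $\mathbb B(x,3S)$.

*Step 1: the average of $\Omega$ over a ball.* Let $t=6\sqrt d\,S$, let $e_1,\dots,e_d$ be the standard basis, and put

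$$
Q(x)=\sum_{i=1}^d\big(\gamma(x+te_i)+\gamma(x-te_i)-2\gamma(x)\big).
$$

Fix $v\in\partial\gamma(x)$. The function $F=\gamma-\gamma(x)-\langle v,\cdot-x\rangle$ is convex and nonnegative, and its values at the points $x\pm te_i$ sum to $Q(x)$. Hence $F\le Q(x)$ on the convex hull of these points, which contains $\mathbb B(x,6S)$.

If $x'\in\mathbb B(x,3S)$ and $v'\in\partial\gamma(x')$, then $v'-v\in\partial F(x')$. Moving a distance $3S$ from $x'$ in this direction shows that $3S\|v'-v\|\le Q(x)$. Thus $\Omega\le Q/S$.

For a $(1/r)$-Lipschitz function $f$ on $\mathbb R$, let $f_t(u)=f(u+t)-f(u)$. Then

$$
\int_{u_0}^{u_1}\big(f(u+t)+f(u-t)-2f(u)\big)\,du=\int_{u_1-t}^{u_1}f_t-\int_{u_0-t}^{u_0}f_t\le\frac{2t^2}{r}.
$$

Applying this along the coordinate lines of a cube of side $4D$ centered at $y$ gives

$$
\int_{\mathbb B(y,2D)}\Omega(x)\,dx\le CSD^{d-1}. \tag{13}
$$

*Step 2: from the ball to the layer.* Let $I=[1,1+D/R]\subseteq[1,3]$. If $\lambda\in I$, then $\lambda A\subseteq\mathbb B(y,2D)$. Also $1-s/r\le\gamma\le1$ on $A$. Hence $x'\in\lambda A$ forces $\lambda\in[\gamma(x'),\gamma(x')+3s/r]$. For any measurable $H\ge0$, a change of variables and Fubini's theorem give

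$$
\int_I\int_AH(\lambda x)\,dx\,d\lambda\le\frac{3s}{r}\int_{\mathbb B(y,2D)}H(x')\,dx'. \tag{14}
$$

Since $I$ has length $D/R$, the choice $H=1$ proves the volume bound.

Finally, if $\nu$ is a normal at $\bar x$, then $\nu/\langle\nu,\bar x\rangle$ is a subgradient of $\gamma$ at $\lambda\bar x$ for every $\lambda>0$. It has norm at least $1/R$, and normalization is $2R$-Lipschitz on such vectors. Therefore $\omega(x,S)\le2R\,\Omega(\lambda x)$ for all $\lambda\in I$. Taking $H=\Omega$ in (14) and using (13) proves the second bound. ∎

The probabilistic ingredients are two classical results.

**Fact 1.** *Let $X^0$ solve (1) with $b=0$, and let $\mathbb E_y$ denote expectation when $X^0_0=y$.*

1. *(Bass and Hsu, 1990; 1991; see also Davies, 1989.) For $y\in\mathcal X$ and $0<t\le T$, the law of $X^0_t$ has density at most $Ct^{-d/2}\exp(-c\|x-y\|^2/t)$ at $x\in\mathcal X$.*
2. *(Khas'minskii, 1959.) If $w\ge0$ is measurable and $\sup_y\mathbb E_y\int_0^Tw(X^0_t)\,dt\le\alpha$, then $\sup_y\mathbb E_y\exp\big(\frac1{2\alpha}\int_0^Tw(X_t^0)\,dt\big)\le2$.*

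The first part holds in bounded Lipschitz domains, which include convex bodies. The planar case follows from the three-dimensional one by considering $\mathcal X\times[-1,1]$.

*Proof of Lemma 5.* Since $\min(s,\varepsilon)\max(s,\varepsilon)=s\varepsilon$, Lemma 6 gives

$$
\int_{\mathcal X\cap\mathbb B(y,D)}w_s(x)\,dx\le C\varepsilon D^{d-2}
$$

for all $y\in\mathcal X$ and $D\le2R$. The bound extends to $D>2R$, because the domain of integration no longer grows and $d\ge2$. Splitting $\mathcal X$ into annuli of width $\sqrt t$ around $y$, we obtain from Fact 1 that

$$
\mathbb E_y\,w_s(X_t^0)\le Ct^{-d/2}\sum_{n\ge1}e^{-c(n-1)^2}\,\varepsilon\,(n\sqrt t)^{d-2}\le\frac{C\varepsilon}{t}.
$$

For $s\ge\delta$, we also have $w_s\le3\varepsilon/h$. We use this bound for $t\le h$ and the previous one for $t>h$. This gives $\mathbb E_y\int_0^Tw_s(X^0_t)\,dt\le C\varepsilon\ell$.

There are $O(\ell)$ scales, so the second part of Fact 1 applies to $w$ with $\alpha=C\varepsilon\ell^2$. By Markov's inequality,

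$$
\mathbb P\Big(\int_0^Tw(X_t^0)\,dt>4p\,\alpha\ell\Big)\le2h^{2p}.
$$

It remains to restore the drift. By Girsanov's theorem, there is a measure $\mathbb Q$ under which $W_t+\int_0^tb(X_u)\,du$ is a Brownian motion on $[0,T]$, and $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{G^2T}$. Under $\mathbb Q$, the process $X$ has the law of $X^0$. By the Cauchy–Schwarz inequality, the corresponding event for $X$ has $\mathbb P$-probability at most $Ch^p$. ∎

## 4 Conclusion

For reflected Langevin diffusions, the projected Euler scheme has strong order $1/2$ in every convex body, up to logarithmic factors. One Polyak step on the gauge achieves the same order without projections. We have not optimized the logarithmic factor, and we leave two questions open. The first is whether this order can be obtained with constants polynomial in the dimension. The second is whether it holds for general diffusion matrices, for which the density bound in Fact 1 is not available.

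## A Missing Proofs

### A.1 Proof of Lemma 2

**Drift noise.** Let $\theta_k$ be as in the lemma. Assumption 3 and the Chernoff bound give, for any $n$ consecutive indices and any $\lambda>0$,

$$
\mathbb P\Big(\Big|\sum_k\langle\theta_k,\zeta_k\rangle\Big|>G\delta n+\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{4G^2\ell n}\Big).
$$

For $n\le N$, we have $\delta n\le\sqrt{T\ell n}$. Take $\lambda=C\ell\sqrt n$ and a union bound over the at most $N^2$ index intervals. With probability at least $1-Ch^p$, every such sum is then at most $C\ell\sqrt n$ in absolute value. This proves (4). Letting $\theta_k$ be each coordinate vector in turn proves part 4.

**The diffusion.** Let $U_t=W_t+\int_0^tb(X_u)\,du$. The Gaussian maximal inequality and a union bound show that, with probability at least $1-Ch^p$,

$$
\sup_{t\in[ih,jh]}\|U_t-U_{ih}\|\le C\delta\sqrt{j-i}\qquad\text{for all }0\le i<j\le N. \tag{15}
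$$

We transfer this bound to $X$ by the deterministic argument of Tanaka (1979). Fix $t_0<t$, and put

$$
a=\sup_{u\in[t_0,t]}\|U_u-U_{t_0}\|,\qquad\Lambda=L_t-L_{t_0},\qquad \Gamma_u=\int_{t_0}^un\,dL .
$$

Then $X_u=X_{t_0}+U_u-U_{t_0}-\Gamma_u$. Since $\langle n_u,X_{t_0}-X_u\rangle\le0$, we have

$$
\|\Gamma_t\|^2=2\int_{t_0}^t\langle\Gamma_u,n_u\rangle\,dL_u\le2a\Lambda .
$$

Since $r\mathbb B\subseteq\mathcal X$, we also have $\langle n_u,X_u\rangle\ge r$. Hence

$$
r\Lambda\le\int_{t_0}^t\langle X_u,n_u\rangle\,dL_u\le R\|\Gamma_t\|+a\Lambda-\tfrac12\|\Gamma_t\|^2\le R\sqrt{2a\Lambda}+a\Lambda .
$$

If $a\le r/2$, this gives $\Lambda\le8R^2a/r^2$, and so $\|X_t-X_{t_0}\|\le Ca$. If $a>r/2$, then $\|X_t-X_{t_0}\|\le2R\le Ca$. Together with (15), this proves part 1. On a single step $a\le C\delta\le r/2$ for small $h$, which proves part 2.

**The scheme.** By (15) and part 4, $\|\xi_k\|\le C\delta$ for all $k<N$. Iterating (3) from $\operatorname{dist}(y_0,\mathcal X)\le G\delta$ gives $\operatorname{dist}(\hat y_k,\mathcal X)\le C\delta$. Lemma 1 and Assumption 4 then give $a_k\le C\delta$ and $\|\bar y_k-\hat y_k\|\le\kappa a_k$. This proves part 3. ∎

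### A.2 Proof of the Moment Bound in Theorem 1

By Assumptions 2 and 3, each $\|\xi_k\|$ has sub-Gaussian norm at most $C\sqrt h$. By (3),

$$
\mathrm{Err}_h\le2R+G\delta+C\max_{k<N}\|\xi_k\|.
$$

Hence $\mathbb E\,\mathrm{Err}_h^{2p}\le C+CNh^p\le C$. By the Cauchy–Schwarz inequality, the event on which (2) fails contributes at most $Ch^{p/2}$ to $\mathbb E\,\mathrm{Err}_h^p$. ∎

### A.3 Proof of Corollary 2

The function $g+\rho$ defines the body $(1-\rho)\mathcal X$, and it satisfies Assumption 4 for that body with $\kappa=R/r$. Recursion (3) therefore holds for the distance to $(1-\rho)\mathcal X$. As in Appendix A.1, with probability at least $1-Ch^p$, all the points $\hat y_k$ and $y_{k+1}$ with $k<N$ lie within $C'\delta$ of that body. Here $C'$ does not depend on $\rho$. The gauge of these points is at most $1-\rho+C'\delta/r$, so $C_1=C'/r$ ensures feasibility.

For the error bound, let $y_k'=y_k/(1-\rho)$. By homogeneity of $\gamma$, this sequence follows Algorithm 1 from $X_0$, with no tightening and with noise

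$$
\zeta_k'=\Big(\frac{b((1-\rho)y_k')}{1-\rho}-b(y_k')\Big)+\frac{\zeta_k}{1-\rho}+\frac{\rho}{1-\rho}\cdot\frac{W_{(k+1)h}-W_{kh}}{h}.
$$

The first term is $\mathcal F_{kh}$-measurable, and it has norm at most $C\delta$ when $\|y_k'\|\le2R$. The last term is Gaussian with variance at most $C\ell$ in each coordinate.

Define an auxiliary run that uses this noise until the first $k$ with $\|y_k'\|>2R$, and uses zero noise from then on. By the conditional Cauchy–Schwarz inequality, its noise satisfies Assumption 3 with a larger constant $G$. Theorem 1 thus applies to the auxiliary run. On the feasibility event, that run agrees with $y_k'$ for all $k\le N$, and $\|y_k-y_k'\|\le2R\rho$. This proves (2). ∎

### A.4 Proof of Corollary 3

Let $P_t$ be the transition kernel of (1). We first show that

$$
\mathcal W_1(\mu P_t,\mu'P_t)\le Ce^{-ct}\,\mathcal W_1(\mu,\mu')\qquad\text{for }t\ge1. \tag{16}
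$$

Estimates of this kind are known (Eberle, 2016; Lamperski, 2021). For completeness, we give a proof using the coupling by change of measure of Arnaudon et al. (2006).

Start $X$ and $X'$ at distinct points $x$ and $x'$, driven by the same Brownian motion. Until they meet, give $X'$ an extra drift of magnitude $(G+1)\|x-x'\|$ directed toward $X$. By convexity, the reflection terms do not increase $\|X_t-X_t'\|$. This distance therefore decreases at rate at least $\|x-x'\|$, and $X_1=X_1'$. Girsanov's theorem gives

$$
\mathrm{KL}\big(P_1(x,\cdot)\,\|\,P_1(x',\cdot)\big)\le\tfrac12(G+1)^2\|x-x'\|^2 .
$$

By Pinsker's inequality, the total variation distance between these two laws is at most $C\|x-x'\|$. By the Bretagnolle–Huber inequality and $\|x-x'\|\le2R$, it is also at most $1-c$. We use the first bound for one unit of time and the second for each later unit. Since $\mathcal W_1$ is at most $2R$ times the total variation distance, (16) follows. In particular, $\pi$ exists and is unique.

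Fix $T\ge2$ so that the factor in (16) is at most $1/2$ for all $t\ge T-1$. By (3) and the triangle inequality, $\operatorname{dist}(y_n,\mathcal X)$ has sub-Gaussian norm at most $C\sqrt h$, uniformly in $n$. It thus has mean at most $C\sqrt h$, and it is at most $C\delta$ with probability at least $1-h$.

Start a copy of the diffusion at time $nh$ from $\Pi(y_n)$. On the event $\operatorname{dist}(y_n,\mathcal X)\le C\delta$, apply Theorem 1 conditionally on $\mathcal F_{nh}$, with a larger $G$. Off that event, bound the error after $N$ steps by $2R+\operatorname{dist}(y_{n+N},\mathcal X)$. Writing $\mu_n$ and $\bar\mu_n$ for the laws of $y_n$ and $\Pi(y_n)$, we obtain

$$
\mathcal W_1(\mu_{n+N},\bar\mu_nP_{Nh})\le C\delta\ell^4 .
$$

The map $\Pi$ is 1-Lipschitz and preserves $\pi$, so $\mathcal W_1(\bar\mu_n,\pi)\le\mathcal W_1(\mu_n,\pi)$. Together with (16), this gives

$$
\mathcal W_1(\mu_{n+N},\pi)\le\tfrac12\,\mathcal W_1(\mu_n,\pi)+C\delta\ell^4 .
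$$

Finally, $\mathcal W_1(\mu_n,\pi)\le C$ for every $n$. Iterating the last inequality $\lfloor n/N\rfloor$ times completes the proof. ∎
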